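# Which Features Survive Peer-to-Peer Self-Supervised Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-supervised loss determines an encoder only up to a rotation of its output. When decentralized self-supervised learning (Dec-SSL) runs without a server, data sources can therefore learn the same features in incompatible coordinates, and lose them on averaging. We determine which features are safe from this in the linear model of Wang et al. (2023). Let $m$ be the embedding dimension, and let the sources share a covariance with eigenvalues $\lambda_1>\lambda_2>\cdots$. The $j$-th feature is aligned at every local minimum of the peer-to-peer objective, on every connected graph, if and only if
$$\sum_{i=j}^m\Big(1-\frac{\lambda_i}{\lambda_j}\Big)\ge 2 .$$
For $\lambda_j=j^{-\alpha}$, all but about $2\sqrt{m/\alpha}$ features are safe. Conversely, one network has an attracting state in which all the remaining features cancel exactly. The guarantee extends to non-IID data and does not involve the spectral gap of the graph. It also generalizes the optimal synchronization theorem of McRae and Boumal (2024) to unequal, source-dependent feature strengths and to models without orthogonality constraints.

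## 1 Introduction

Wang et al. (2023) found that Dec-SSL tolerates heterogeneous data remarkably well. They explained this in a linear model, where the local and global objectives have similar minimizers. They also removed the server and observed the same robustness on cycles, trees and random graphs, which they attributed to the objective. Elsewhere they point out that similar feature spaces need not be *aligned*, and they use a server-based algorithm, `FeatARC`, to align them.

These two observations are in tension. A server resets all sources to common coordinates in each round. In a peer-to-peer network, coordinates may turn gradually from neighbor to neighbor, and such a twisted state may be stable. Every source then has a good representation, but the averaged model does not. This leads us to ask:

<p align="center"><i>Which features does Dec-SSL align on every communication graph?</i></p>

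Existing synchronization theory is discouraging here. It guarantees alignment on all graphs when the embedding has two *unused* dimensions (McRae & Boumal, 2024), whereas an encoder trained on full-rank data uses all of its dimensions. We show that decay of the spectrum can replace unused dimensions, and we find the exact rate of exchange. Earlier work is discussed in §A.

**Contributions.** (i) We give a spectral criterion under which a feature is exactly aligned at every second-order critical point, for every connected graph and communication rate, allowing several kinds of non-IID data. (ii) For arbitrary covariances, we bound the misalignment of a strong direction by the heterogeneity in that direction. (iii) We prove that the criterion is sharp for every simple spectrum, by constructing a network that loses all unprotected features at once.

## 2 Preliminaries and Overview

There are $K$ data sources. Source $k$ has empirical second-moment matrix $X_k\succeq0$ on $\mathbb R^d$, which we call its covariance. It holds an encoder $x\mapsto w_kx$ with $w_k\in\mathbb R^{m\times d}$. Write $G_k=w_k^\top w_k$ and $\bar w=\frac1K\sum_kw_k$.

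**Self-supervised representation learning.** The local objective of Wang et al., which follows Liu et al. (2022), uses independent Gaussian augmentations $\xi,\xi'$:
$$\mathcal L_k(w)=-\hat{\mathbb E}\langle w(x+\xi),w(x+\xi')\rangle+\tfrac12\|w^\top w\|_F^2=\tfrac12\|X_k-w^\top w\|_F^2+\text{const}.$$
The *representability* of a unit vector in $w$ is the squared length of its projection onto the row space of $w$.

**Peer-to-peer Dec-SSL.** Let $P$ be a symmetric stochastic matrix. Decentralized gradient descent updates $w_k\leftarrow\sum_lP_{kl}w_l-\eta\nabla\mathcal L_k(w_k)$. As is well known (Yuan et al., 2016), this is gradient descent with step $\eta$ on
$$F(w_1,\dots,w_K)=\sum_k\mathcal L_k(w_k)+\sum_{k<l}a_{kl}\|w_k-w_l\|_F^2,\qquad a_{kl}=\frac{P_{kl}}{2\eta}.\tag{1}$$
A *network* is any choice of symmetric weights $a_{kl}\ge0$ whose support is connected. Small weights model rare communication.

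A point is *second-order critical* if $\nabla F=0$ and $\nabla^2F\succeq0$. Every local minimum is such a point. Since $F$ is a coercive polynomial, its gradient flow converges to such a point from almost every initialization, by Łojasiewicz's theorem and the center-stable manifold theorem.

### 2.1 Overview of the results

**Definition (Aligned feature).** A unit vector $e\in\mathbb R^d$ is *aligned* if there are a unit vector $u\in\mathbb R^m$ and numbers $\sigma_k>0$ such that
$$w_ke=\sigma_ku\quad\text{and}\quad w_k^\top u=\sigma_ke\qquad\text{for all }k.$$

The single linear probe $u$ then reads $\langle e,x\rangle$, up to a positive scale, from every local model. In particular, $e$ has representability one in $\bar w$.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$, and set $\lambda_i=0$ for $i>d$. For $j\le m$ with $\lambda_j>0$, define the *slack*
$$\Delta_j=\sum_{i=j}^m\Big(1-\frac{\lambda_i}{\lambda_j}\Big).$$
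It is nonincreasing in $j$. Section 3 shows that slack at least $2$ forces alignment, and §4 shows that smaller slack does not. All proofs are in §B.

## 3 Leading Features Align on Every Network

### 3.1 Exact alignment

**Data heterogeneity.** Fix an orthonormal basis $e_1,\dots,e_d$. Call $X=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ an *envelope* if each $X_k$ commutes with $X$ and satisfies $X_k\preceq X$. The $X_k$ need not commute with one another.

**Theorem 1 (Alignment on every network).** *Let $X$ be an envelope and $q\le\min(m,d)$. Suppose that for each $j\le q$, the vector $e_j$ is an eigenvector of every $X_k$ with eigenvalue at least $\underline\lambda_j>0$, and*
$$\sum_{i=j}^m\Big(1-\frac{\lambda_i}{\underline\lambda_j}\Big)\ \ge\ 1+\frac{\lambda_j}{\underline\lambda_j}.\tag{2}$$
*Then, on every network, $e_1,\dots,e_q$ are aligned at every second-order critical point of $F$. The scales $\sigma_k$ of each feature depend only on the data and the network.*

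**Corollary 2.** *The following hold on every network, at every second-order critical point.*

1. *(IID data.) If all $X_k$ equal $X$, every $e_j$ with $\Delta_j\ge2$ is aligned.*
2. *(Arbitrary private features.) Let $X_k=\operatorname{diag}(\lambda_1,\dots,\lambda_q)\oplus B_k$, where $0\preceq B_k\preceq\nu I$ and $\nu<\lambda_q$. If $m\ge q+2/(1-\nu/\lambda_q)$, all $q$ shared features are aligned.*
3. *(Skewed feature strengths.) Let $X_k=\operatorname{diag}(x_{k1},\dots,x_{kr},0,\dots,0)$, where $0<x_{kj}\le\kappa x_{lj}$ for all $k,l,j$. If $m\ge\kappa(r+1)+1$, the point is a global minimum of $F$.*

**Intuition & implication.** To remove a twist in feature $j$, the network must rotate that feature through other embedding directions. An unused direction is free. A direction occupied by feature $i$ is costly, because feature $i$ is dragged along. The theorem says that it still counts as a fraction $1-\lambda_i/\lambda_j$ of a free direction. Two free directions in total suffice.

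### 3.2 Arbitrary heterogeneity

Without common eigenvectors, we bound the disagreement between neighbors. Put
$$\mathcal E(v)=\sum_{k<l}a_{kl}|w_kv-w_lv|^2,\qquad a_{\max}=\max_k\sum_{l\ne k}a_{kl}.$$

**Theorem 3 (Robustness to heterogeneity).** *Let the $X_k\succeq0$ be arbitrary. Put $\Lambda=\max_k\|X_k\|$ and $s=\max_k\big(\frac1m\sum_{i\le m}\lambda_i(X_k)^2\big)^{1/2}$. Fix a unit vector $v$ and a number $x\in(0,\Lambda]$, and set*
$$\gamma=1-\frac sx-\frac{2\Lambda}{mx},\qquad\zeta^2=\frac1K\sum_k|X_kv-xv|^2 .$$
*If $\gamma>0$, then on every network, every second-order critical point satisfies*
$$\frac1K\sum_k|G_kv-xv|^2\le\frac{\zeta^2}{\gamma^2},\qquad\frac{\mathcal E(v)}K\le\frac{\zeta^2}{\gamma^2}\min\Big\{\frac14,\frac{2\Lambda a_{\max}}{\gamma^2x^2}\Big\}.$$

Consider, for example, the leading-order diagonal pattern in the analysis of Wang et al.:
$$X_k=e_ke_k^\top+x\sum_{i\le K,\,i\ne k}e_ie_i^\top,\qquad x\ge1,\quad m\ge2K.$$
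For $K\ge10$ and $v=e_j$ with $j\le K$, we have $\gamma>1/6$ and $\zeta^2\le x^2/K$. The relative misalignment $\mathcal E(e_j)/(Ka_{\max}x)$ is thus $O(1/K)$, however poorly connected the network is.

## 4 The Remaining Features Can Be Lost Even When Data Are IID

**Theorem 4 (Sharpness).** *Let $2\le m\le d$, and let $X=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ satisfy $\lambda_1>\dots>\lambda_m>\lambda_{m+1}$. Let $q$ be the number of $j\le m$ with $\Delta_j\ge2$. There are $K$ and a symmetric stochastic $K\times K$ matrix $P$ with positive entries such that the following holds. For $X_k=X$, $a_{kl}=\varepsilon P_{kl}$ and all small $\varepsilon>0$, the objective $F$ has a local minimum at which:*

1. *the Hessian is positive definite transversally to the common rotations $w_k\mapsto Rw_k$;*
2. *every $w_k$ has row space $\operatorname{span}(e_1,\dots,e_m)$;*
3. *$\bar w^\top\bar w=\operatorname{diag}(\lambda_1,\dots,\lambda_q,0,\dots,0)$.*

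By the first property, the rotations of this state attract an open set of initializations under gradient flow. Each source has exactly the representability vector of centralized SSL, yet $e_{q+1},\dots,e_m$ have representability zero in the averaged model.

Together with Corollary 2, this shows that **the smallest rank of $\bar w$, over all networks and all local minima, is exactly $q$.** Two examples:

- For $\lambda_j=2^{-j}$, we have $\Delta_{m-n}=n-1+2^{-n}$. Exactly the last three features are at risk.
- For $\lambda_j=j^{-\alpha}$ with fixed $\alpha>0$ and $n=O(\sqrt m)$, we have $\Delta_{m-n}=\alpha n^2/(2m)+o(1)$. The number at risk is $(2+o(1))\sqrt{m/\alpha}$.

**Intuition & implication.** The familiar counterexample is a ring twisted in one plane, which disturbs only two features. We instead spread the sources over the group $SO(m-q)$, with the strongest links along rotations of the weakest features. The weaker features then act as a rigid scaffold for the next stronger one. The scaffold holds feature $j$ in place precisely when $\Delta_j<2$.

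## 5 Extensions

### 5.1 Other losses and deep encoders

Suppose the encoders are $x\mapsto w_k\phi_{\theta_k}(x)$, with the penalty in (1) applied to all parameters. Suppose also that the local losses are twice differentiable at the point considered, and invariant under $w_k\mapsto Rw_k$ for $R\in SO(m)$. This includes InfoNCE. Agreement of the matrices $G_k$ on a strong direction then forces agreement of the features themselves.

**Proposition 5.** *Let $m\ge3$. At a second-order critical point, suppose that $\|w_k\|_F^2\le T$ and $\|w_k\|^2\le\Lambda$ for all $k$. Then, for every $v$ and every $x>T/(m-2)$,*
$$\mathcal E(v)\le\frac{2\Lambda a_{\max}}{\big(x-T/(m-2)\big)^2}\sum_k|G_kv-xv|^2 .$$

### 5.2 Orthogonality constraints

The same threshold governs the anisotropic Kuramoto energy
$$\sum_{k<l}a_{kl}\big\|(Y_k-Y_l)\operatorname{diag}(\lambda_1,\dots,\lambda_m)^{1/2}\big\|_F^2,\qquad Y_k\in SO(m).$$
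Columns with $\Delta_j\ge2$ agree at every second-order critical point. For distinct positive $\lambda_i$, all other columns average to zero at a local minimum on some network. Taking $\lambda=(1,\dots,1,0,\dots,0)$ with $r$ ones gives $\Delta_j=m-r$, which recovers the condition $m\ge r+2$ of McRae and Boumal.

### 5.3 Unweighted graphs

The obstruction in Theorem 4 also occurs on simple graphs whose edges all have the same weight. In that case $\bar w$ can be made arbitrarily close to the rank-$q$ model of the theorem.

## 6 Conclusion

In the linear model, peer-to-peer Dec-SSL protects exactly the features with slack at least $2$. Our results concern the objective (1), and do not cover protocols that take several local steps between exchanges. The converse assumes distinct eigenvalues and weak coupling, and gives no explicit bound on $K$. Its bad states arise from differing initializations, since identical data and identical initializations preserve consensus.

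# Supplementary Materials

## A Detailed Related Work

**Decentralized self-supervised learning.** Wang et al. (2023) compare the minimizers of the local and pooled objectives. Chen et al. (2026) extend this comparison to masked modeling and to neighborhood-averaged objectives, with bounds that improve with the average degree. Both analyses concern the row spaces of global minimizers, which do not record the rotations studied here. Zhu et al. (2019) study decentralized gradient descent for a different, asymmetric factorization, in which each node keeps a private factor.

**Synchronization on all graphs.** For orthonormal $r$-frames in $\mathbb R^m$, Markdahl et al. (2020) proved synchronization when $2m\ge3(r+1)$. McRae and Boumal (2024), the closest work to ours, obtained the optimal condition $m\ge r+2$. They also treat noisy edge measurements, with bounds that depend on the spectral gap.

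The direction in our Lemma 7 is a rank-one variant of their random tangent direction, extended off the constraint manifold. Averaging a second variation over conformal fields goes back to Lawson and Simons (1973). Twisted states on rings are classical (Wiley et al., 2006; Markdahl, 2021). The form $J$ in Lemma 9 is the second variation of the identity map of a sphere (Smith, 1975). The clique replacement in §B.4 follows the twinning idea of Canale and Monzón (2015).

**Our focus.** These results decide whether an entire frame synchronizes. To our knowledge, the feature-by-feature threshold, its validity for the unconstrained heterogeneous objective (1), and the matching construction are new.

## B Theoretical Analysis

**Notation.** Matrix inner products are Frobenius. Norms of tuples sum the squares over sources, and norms of functions are $L^2$ norms unless marked otherwise. Define a symmetric operator $S$ on $(\mathbb R^d)^K$, with blocks $S_{kl}$, by
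$$(S\beta)_k=\sum_la_{kl}(\beta_k-\beta_l)+(G_k-X_k)\beta_k .$$
The condition $\nabla F=0$ reads
$$\sum_la_{kl}(w_k-w_l)=w_k(X_k-G_k),\quad\text{equivalently}\quad\sum_lS_{kl}w_l^\top=0.\tag{3}$$
Applying (3) to $v$, pairing with $w_kv$ and summing over $k$ gives
$$\mathcal E(v)=\sum_k\langle G_kv,(X_k-G_k)v\rangle.\tag{4}$$
The coefficient of $t^2$ in $F(w+t\dot w)$ is
$$H(\dot w)=\sum_{k,l}\operatorname{tr}(\dot w_kS_{kl}\dot w_l^\top)+\frac12\sum_k\|w_k^\top\dot w_k+\dot w_k^\top w_k\|_F^2.\tag{5}$$

### B.1 Deferred proofs in §3.1

**Lemma 6 (Maximum principle).** *If $X$ is an envelope, every critical point satisfies $G_k\preceq X$. Hence $\operatorname{tr}G_k\le\sum_{i\le m}\lambda_i$.*

*Proof.* Replacing $X$ by $X+\epsilon I$ and letting $\epsilon\to0$, we may assume $X\succ0$. Let $\theta$ be the least number such that $G_l\preceq\theta X$ for all $l$. Choose $k$ and $v\ne0$ with $G_kv=\theta Xv$. Then $|w_lv|\le|w_kv|$ for all $l$. By (3) and $XX_k\preceq X^2$,
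$$0\le\sum_la_{kl}\langle w_kv,w_kv-w_lv\rangle=\theta\,v^\top XX_kv-\theta^2|Xv|^2\le\theta(1-\theta)|Xv|^2 .$$
So $\theta\le1$. The trace bound follows because $\operatorname{rank}G_k\le m$. ∎

**Lemma 7 (Averaged second variation).** *At a second-order critical point, take any $z_k\in\mathbb R^m$ and $\beta_k\in\mathbb R^d$. Put $b_k=w_k^\top z_k$ and $\rho_k=\beta_k-b_k$. Then*
$$0\le(m-2)\langle b,S\beta\rangle+m\langle\rho,S\beta\rangle+\sum_{k<l}a_{kl}\langle w_k,w_l\rangle|z_k-z_l|^2+\sum_k\big(\operatorname{tr}G_k\,|\rho_k|^2+\rho_k^\top G_k\rho_k\big).\tag{6}$$

*Proof.* Let $g\sim\mathcal N(0,I_m)$, $\psi_k=w_k^\top g$ and $\dot w_k=g\beta_k^\top-z_k\psi_k^\top$. Then
$$w_k^\top\dot w_k+\dot w_k^\top w_k=\psi_k\rho_k^\top+\rho_k\psi_k^\top,$$
so the second term of (5) has expectation equal to the last sum in (6). The first term of (5) is
$$|g|^2\langle\beta,S\beta\rangle-2\sum_{k,l}\langle g,z_l\rangle\,\beta_k^\top S_{kl}\psi_l+\sum_{k,l}\langle z_k,z_l\rangle\,\psi_k^\top S_{kl}\psi_l .$$
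Its first two summands have total expectation $\langle m\beta-2b,S\beta\rangle$, and $m\beta-2b=(m-2)b+m\rho$.

By (3), $S\psi=0$. In the third summand we may therefore replace $\langle z_k,z_l\rangle$ by $-\frac12|z_k-z_l|^2$. This gives $\sum_{k<l}a_{kl}\langle\psi_k,\psi_l\rangle|z_k-z_l|^2$, and $\mathbb E\langle\psi_k,\psi_l\rangle=\langle w_k,w_l\rangle$. Thus (6) is the inequality $\mathbb EH(\dot w)\ge0$. ∎

**Proof of Theorem 1.**

*The first feature.* Write $e=e_1$ and $X_ke=x_ke$, so that $x_k\in[\underline\lambda_1,\lambda_1]$. Minimize
$$\sum_k\tfrac12(\sigma_k^2-x_k)^2+\sum_{k<l}a_{kl}(\sigma_k-\sigma_l)^2$$
over $\mathbb R^K$. Taking absolute values and then clipping to $[\underline\lambda_1^{1/2},\lambda_1^{1/2}]$ does not increase this function. So it has a global minimizer $\sigma$ with entries in that interval, and
$$\sum_la_{kl}(\sigma_k-\sigma_l)=(x_k-\sigma_k^2)\sigma_k.\tag{7}$$

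In Lemma 7, take $\beta_k=\sigma_ke$ and $z_k=w_ke/\sigma_k$. Then $b_k=G_ke/\sigma_k$, and (7) gives $(S\beta)_k=-\sigma_k^2\rho_k$.

Put $\mathcal A=\sum_{k<l}a_{kl}\sigma_k\sigma_l|z_k-z_l|^2$. The identity
$$|\sigma_kz_k-\sigma_lz_l|^2=\sigma_k\sigma_l|z_k-z_l|^2+(\sigma_k-\sigma_l)\big(\sigma_k|z_k|^2-\sigma_l|z_l|^2\big)$$
and (7) give $\mathcal E(e)=\mathcal A+\sum_k(x_k-\sigma_k^2)\,e^\top G_ke$. Comparing with (4),
$$\mathcal A=\sum_k\big(\sigma_k^2\,e^\top G_ke-|G_ke|^2\big)=\sum_k\sigma_k^2\langle\rho_k,b_k\rangle=-\langle b,S\beta\rangle.\tag{8}$$

Let $T=\sum_{i\le m}\lambda_i$. Condition (2) says $T+\lambda_1\le(m-1)\underline\lambda_1$, which also gives $T\le(m-2)\underline\lambda_1$. By Lemma 6,
$$\langle w_k,w_l\rangle\le(m-2)\sigma_k\sigma_l,\qquad\operatorname{tr}G_k+\|G_k\|\le(m-1)\sigma_k^2 .$$
Inequality (6) now yields
$$0\le-(m-2)\mathcal A-m\sum_k\sigma_k^2|\rho_k|^2+(m-2)\mathcal A+(m-1)\sum_k\sigma_k^2|\rho_k|^2 .$$
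Hence $\rho=0$, that is, $G_ke=\sigma_k^2e$. By (8), $\mathcal A=0$. The network is connected, so all $z_k$ equal one vector $u$. We have $|u|^2=e^\top G_ke/\sigma_k^2=1$ and $w_k^\top u=b_k=\sigma_ke$. Thus $e$ is aligned.

*Induction.* We can now write $w_k=\sigma_kue^\top+w_k'$ with $w_k'e=0$ and $u^\top w_k'=0$. On tuples of this form, $F$ is a constant plus the objective (1) for the maps $w_k':e^\perp\to u^\perp$. So $(w_k')$ is second-order critical for a problem with width $m-1$ and envelope $\operatorname{diag}(\lambda_2,\dots,\lambda_d)$. Condition (2) for $j=2$ is the condition for the first feature of that problem. Repeating the argument proves the theorem. ∎

**Proof of Corollary 2.** For part 1, take $\underline\lambda_j=\lambda_j$ and use the monotonicity of $\Delta_j$. For part 2, use the envelope $\operatorname{diag}(\lambda_1,\dots,\lambda_q)\oplus\nu I$.

For part 3, order the features so that $\lambda_j=\max_kx_{kj}$ is nonincreasing, and take $\underline\lambda_j=\lambda_j/\kappa$. For $j\le r$, the left side of (2) is at least $m-\kappa r\ge1+\kappa$. Theorem 1 and Lemma 6 show that every second-order critical point has the form $w_k=\sum_{j\le r}\sigma_{kj}u_je_j^\top$, with orthonormal $u_j$ and fixed $\sigma_{kj}$. All these points have the same value of $F$, and a global minimizer is among them. ∎

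### B.2 Deferred proofs in §3.2 and §5.1

**Proof of Proposition 5.** Put $z_k=w_kv$, $b_k=G_kv$, $\rho_k=xv-b_k$ and $\Omega_k=gz_k^\top-z_kg^\top$, where $g\sim\mathcal N(0,I_m)$. The local losses are constant along the curve $e^{t\Omega_k}w_k$. Second-order criticality therefore gives
$$\sum_{k<l}a_{kl}\big\langle w_k,(\Omega_k^2+\Omega_l^2-2\Omega_k\Omega_l)w_l\big\rangle\le0 .$$
Now $\mathbb E\,\Omega_k\Omega_l=-(m-2)z_kz_l^\top-\langle z_k,z_l\rangle I$. The inner product above thus has expectation
$$-\langle w_k,w_l\rangle|z_k-z_l|^2+(m-2)\langle w_kb_l-w_lb_k,\,z_k-z_l\rangle .$$
Substituting $b_k=xv-\rho_k$, we obtain
$$\sum_{k<l}a_{kl}\big((m-2)x-\langle w_k,w_l\rangle\big)|z_k-z_l|^2\le(m-2)\sum_{k<l}a_{kl}\langle w_k\rho_l-w_l\rho_k,\,z_k-z_l\rangle.\tag{9}$$
The left side is at least $((m-2)x-T)\,\mathcal E(v)$. By Cauchy–Schwarz, the right side is at most $(m-2)\sqrt{2\Lambda a_{\max}\mathcal E(v)}\,\|\rho\|$. ∎

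**Proof of Theorem 3.** Lemma 6 with the envelope $\Lambda I$ gives $\|G_k\|\le\Lambda$.

Choose $k$ maximizing $\|w_k\|_F$. Pairing (3) with $w_k$ and using $\operatorname{rank}G_k\le m$ gives
$$\|G_k\|_F^2\le\langle G_k,X_k\rangle\le\sqrt m\,s\,\|G_k\|_F .$$
So $\operatorname{tr}G_k\le\sqrt m\,\|G_k\|_F\le ms$. By the choice of $k$, this trace bound holds for all sources.

Apply Lemma 7 with $\beta_k=xv$ and $z_k=w_kv$, and put $h_k=X_kv-xv$. Then $\rho_k=xv-G_kv$ and $(S\beta)_k=-x(\rho_k+h_k)$. By (4), $\langle b,S\beta\rangle=-x\,\mathcal E(v)$. Hence
$$\big((m-2)x-ms\big)\mathcal E(v)+(mx-ms-\Lambda)\|\rho\|^2\le mx\,\|\rho\|\,\|h\| .$$
Both coefficients on the left are at least $\gamma mx$. It follows that $\|\rho\|\le\|h\|/\gamma$ and $\mathcal E(v)\le\|h\|^2/(4\gamma^2)$, where $\|h\|^2=K\zeta^2$.

Finally, $\gamma>0$ implies $m\ge3$ and $x-ms/(m-2)\ge\gamma x$. Proposition 5 with $T=ms$ gives the remaining bound. ∎

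### B.3 Deferred proofs in §4

We first build a stable state with one source at each point of a rotation group. We then replace the group by a finite set, in a way that preserves the critical point equations exactly.

**Setup.** Let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$. Let
$$\mathsf G_j=\{Y\in SO(m):Yf_i=f_i\text{ for }i<j\},$$
with Haar probability measure, and write $y_i=Yf_i$. For $j\le a<b\le m$, let $\partial_{ab}$ be the left-invariant derivative with $\partial_{ab}y_a=y_b$, $\partial_{ab}y_b=-y_a$, and $\partial_{ab}y_i=0$ for the other $i$. It is skew-adjoint.

A *field* is a map $\Omega$ from $\mathsf G_j$ to the skew-symmetric $m\times m$ matrices. For fields in the Sobolev space $H^1$, define
$$Q_{ab}(\Omega)=\sum_{i=1}^m\lambda_i\int\Big(|\partial_{ab}(\Omega y_i)|^2-\mathbf 1_{i\in\{a,b\}}|\Omega y_i|^2\Big).\tag{10}$$
Since $-\partial_{ab}^2y_i=\mathbf 1_{i\in\{a,b\}}y_i$, adding a constant to $\Omega$ does not change $Q_{ab}$.

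Write $\Omega'=\partial_{ab}\Omega$. Expand (10) and subtract $(\lambda_a-\lambda_b)\int\partial_{ab}\langle\Omega y_a,\Omega y_b\rangle=0$. This gives
$$Q_{ab}(\Omega)=\int\Big[\sum_i\lambda_i|\Omega'y_i|^2+(\lambda_a+\lambda_b)\big(\langle\Omega'y_a,\Omega y_b\rangle-\langle\Omega'y_b,\Omega y_a\rangle\big)\Big].\tag{11}$$
In particular, for some constant $C$,
$$Q_{ab}(\Omega)\ge\tfrac12\lambda_m\|\partial_{ab}\Omega\|^2-C\|\Omega\|^2.\tag{12}$$
A *form* is a nonnegative combination of the $Q_{ab}$. It is *strict* on a space of fields if it is positive at every nonconstant field in that space.

**Lemma 8 (Separation of scales).** *Let $\mathcal H\subseteq H^1$ be a closed subspace containing the constants. Let $A,B$ be forms with $(A+B)(\Omega)\ge c\|\Omega\|_{H^1}^2-C\|\Omega\|^2$ on $\mathcal H$, for some $c>0$. Suppose that $A\ge0$ on $\mathcal H$, and that $B>0$ at every nonconstant zero of $A$ in $\mathcal H$. Then $A+\epsilon B$ is strict on $\mathcal H$ for all small $\epsilon>0$.*

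*Proof.* Otherwise there are $\epsilon_n\downarrow0$ and mean-zero $\Omega_n\in\mathcal H$ with $\|\Omega_n\|=1$ and $(A+\epsilon_nB)(\Omega_n)\le0$. Then $B(\Omega_n)\le0$, so $(A+B)(\Omega_n)\le0$ once $\epsilon_n\le1$. Thus $\Omega_n$ is bounded in $H^1$. By (12), $B(\Omega_n)$ is bounded below, so $A(\Omega_n)\to0$.

By Rellich's theorem, a subsequence converges weakly in $H^1$ and strongly in $L^2$ to a nonconstant $\Omega\in\mathcal H$. Lower semicontinuity in (10) gives $A(\Omega)\le0$ and $B(\Omega)\le0$, a contradiction. ∎

**Lemma 9 (One feature).** *Let $j<m$ and $\Delta_j<2$. There are $\kappa_{jb}>0$, for $j<b\le m$, such that $\sum_b\kappa_{jb}Q_{jb}$ is strict on the $H^1$ fields on $\mathsf G_j$ that depend only on $y_j$.*

*Proof.* Put $N=m-j$ and $V=\operatorname{span}(f_j,\dots,f_m)$. Let $\mu=\frac1N\sum_{i=j+1}^m\lambda_i$, so that $0<\mu<\lambda_j$. The column $y=y_j$ is uniform on the unit sphere $S^N\subset V$. Let $\Omega=\Omega(y)$ have mean zero.

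Below, $u$ and $u'$ run over an orthonormal basis of the tangent space at $y$. We write $\Pi$ for the projection onto that space and $\Omega_u$ for the directional derivative. For $i>j$ we have $\mathbb E[y_iy_i^\top\mid y]=\Pi/N$. Hence, by (11), the form $B_0=\sum_{b>j}Q_{jb}$ equals
$$\int\sum_u\Big[\sum_{i<j}\lambda_i|\Omega_uf_i|^2+\lambda_j|\Omega_uy|^2+\mu\sum_{u'}|\Omega_uu'|^2+(\lambda_j+\mu)\big(\langle\Omega_uy,\Omega u\rangle-\langle\Omega_uu,\Omega y\rangle\big)\Big].$$
This splits over the blocks of $\Omega$ with respect to $V^\perp\oplus V$. The $V^\perp\times V^\perp$ block contributes a Dirichlet energy, which is positive unless that block vanishes.

*The mixed block.* Fix $i<j$ and let $h$ be the $V$-component of $\Omega f_i$. Since $\mu\le\lambda_j$, its contribution is at least
$$(\lambda_i+\mu)\|\partial h\|^2+(\lambda_j+\mu)\int\sum_u\big\langle h_u,\ \langle h,u\rangle y-\langle h,y\rangle u\big\rangle .$$
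We have $\sum_u|\langle h,u\rangle y-\langle h,y\rangle u|^2\le N|h|^2$. The Poincaré inequality on $S^N$ gives $N\|h\|^2\le\|\partial h\|^2$. By Cauchy–Schwarz, the contribution is at least $(\lambda_i-\lambda_j)\|\partial h\|^2$, which is positive unless $h=0$.

*The $V\times V$ block.* Denote this block again by $\Omega$. Write $\Omega=\xi y^\top-y\xi^\top+\omega$, where $\xi=\Omega y$ is tangent and $\omega=\Pi\Omega\Pi$. With $\nabla$ the covariant derivative,
$$\eta_u:=\Omega_uy=\nabla_u\xi-\omega u,\qquad\theta_u:=\Pi\Omega_u\Pi=\xi u^\top-u\xi^\top+\nabla_u\omega .$$
The contribution of the block is
$$(\lambda_j+\mu)\int\sum_u\big(|\eta_u|^2+\langle\eta_u,\omega u\rangle-\langle\theta_uu,\xi\rangle\big)+\mu\|\theta\|^2 .$$
Since $\sum_u\theta_uu=(N-1)\xi+\sum_u(\nabla_u\omega)u$, the integrand is $|\nabla\xi|^2-(N-1)|\xi|^2+\operatorname{div}(\omega\xi)$. So the contribution equals
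$$(\lambda_j+\mu)J(\xi)+\mu\|\theta\|^2,\qquad J(\xi)=\|\nabla\xi\|^2-(N-1)\|\xi\|^2.\tag{13}$$
If $N=1$, this is nonnegative and vanishes only when the block is constant, hence zero. So assume $N\ge2$.

By the Bochner formula, $J$ is the quadratic form of the Hodge Laplacian minus $2(N-1)$. It therefore splits over the divergence-free fields and the gradients of spherical harmonics of each degree $n\ge1$.

- On gradients of degree $n$, it equals $\big(n(n+N-1)-2(N-1)\big)\|\xi\|^2$. The coefficient is $2-N$ for $n=1$ and is positive for $n\ge2$.
- On divergence-free fields, it equals $\frac12\|\nabla\xi+(\nabla\xi)^\top\|^2$. This vanishes only for the Killing fields $\xi=\Omega_0y$, with $\Omega_0$ constant and skew.

Let $\xi_0=g-\langle g,y\rangle y$ be the degree-one gradient component of $\xi$, and put $\theta^0_u=\xi_0u^\top-u\xi_0^\top$. Since $\nabla_u\xi_0=-\langle g,y\rangle u$ and $\omega$ is skew, integration by parts gives $\int\langle\xi_0,\sum_u(\nabla_u\omega)u\rangle=0$. Therefore
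$$\langle\theta,\theta^0\rangle=2\int\Big\langle\xi_0,\sum_u\theta_uu\Big\rangle=2(N-1)\|\xi_0\|^2=\|\theta^0\|^2 .$$
Moreover,
$$(2-N)(\lambda_j+\mu)+2(N-1)\mu=N\mu-(N-2)\lambda_j=\lambda_j(2-\Delta_j).$$
So (13) is a sum of three nonnegative terms:
$$\lambda_j(2-\Delta_j)\|\xi_0\|^2+(\lambda_j+\mu)J(\xi-\xi_0)+\mu\|\theta-\theta^0\|^2 .$$

*The equality case.* If this sum vanishes, then $\xi=\Omega_0y$ and $\theta=0$. The field $\Omega-\Omega_0$ then has $\xi=0$ and $\nabla\omega=0$, so it is a parallel two-form on $S^N$. For $N\ge3$, no nonzero two-form is invariant under the holonomy group $SO(N)$. Hence $B_0$ is strict when $N\neq2$.

For $N=2$, the remaining zeros of $B_0$ are, up to constants, multiples of $Z=y_my_{m-1}^\top-y_{m-1}y_m^\top$. By (10), $Q_{jm}(Z)=\lambda_{m-1}-\lambda_m>0$. Lemma 8 and (12) show that $B_0+\epsilon Q_{jm}$ is strict for small $\epsilon$. ∎

**Lemma 10 (All unprotected features).** *There are $\kappa_{ab}>0$, for $q<a<b\le m$, such that $Q=\sum\kappa_{ab}Q_{ab}$ is strict on $H^1(\mathsf G_{q+1})$.*

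*Proof.* We construct a strict form on $\mathsf G_j$ by downward induction on $j\ge q+1$. On $\mathsf G_m=\{I\}$ the zero form is strict. Suppose $A=\sum_{j<a<b}\kappa_{ab}Q_{ab}$ is strict on $\mathsf G_{j+1}$, and regard it also as a form on $\mathsf G_j$.

For a field $\Omega$ on $\mathsf G_j$ and $R\in\mathsf G_j$, put $\Omega^R(Y)=R^\top\Omega(RY)R$ for $Y\in\mathsf G_{j+1}$. By invariance and Fubini's theorem, $A(\Omega)=\int A(\Omega^R)\,dR\ge0$. Equality forces $\Omega$ to be constant on almost every coset $R\mathsf G_{j+1}$, that is, to depend only on $y_j$.

Since $j>q$, we have $\Delta_j<2$. Let $B$ be the form from Lemma 9. Every derivative on $\mathsf G_j$ occurs in $A+B$ with a positive coefficient, so (12) supplies the estimate needed in Lemma 8. Hence $A+\epsilon B$ is strict for small $\epsilon$. ∎

**Lemma 11 (A finite network).** *There are $Y_1,\dots,Y_K\in\mathsf G_{q+1}$, a symmetric stochastic matrix $P$ with positive entries, and numbers $\pi_i\in(0,1]$ with $\pi_i=1$ for $i\le q$, such that:*

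*(a) $\sum_lP_{kl}Y_lf_i=\pi_iY_kf_i$ for all $k,i$;*

*(b) $\sum_kY_kf_i=0$ for $i>q$;*

*(c) for skew matrices $\Omega_1,\dots,\Omega_K$ that are not all equal,*
$$\hat Q(\Omega):=\sum_{i\le m}\lambda_i\sum_{k,l}(\pi_i\delta_{kl}-P_{kl})\langle\Omega_kY_kf_i,\Omega_lY_lf_i\rangle>0 .$$

*Proof.* The operator $\mathcal D=-\sum\kappa_{ab}\partial_{ab}^2$ is the Laplacian of a left-invariant metric on the compact connected group $\mathsf G_{q+1}$. Let $\phi_\alpha$ be a real orthonormal eigenbasis, with eigenvalues $\nu_\alpha$ and $\phi_0=1$.

Note that $q\le m-2$, because $\Delta_{m-1}<1$. So $\mathcal Dy_i=c_iy_i$, with $c_i=0$ for $i\le q$ and $c_i>0$ for $i>q$. Also $Q(\Omega)=\sum_i\lambda_i\langle\Omega y_i,(\mathcal D-c_i)\Omega y_i\rangle$ in the sense of quadratic forms.

*Passing to the heat kernel.* For fields in $L^2$, define
$$Q_t(\Omega)=\sum_i\lambda_i\big\langle\Omega y_i,(e^{-tc_i}-e^{-t\mathcal D})\Omega y_i\big\rangle .$$
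This too is unchanged by adding constants. We claim that for small $t>0$ it is positive on nonconstant fields. If not, there are $t_n\downarrow0$ and mean-zero $\Omega_n$ with $\|\Omega_n\|=1$ and
$$\sum_i\lambda_i\Big\langle\Omega_ny_i,\frac{1-e^{-t_n\mathcal D}}{t_n}\,\Omega_ny_i\Big\rangle\le\sum_i\lambda_ic_i\|\Omega_ny_i\|^2 .$$
The squared norm of the part of $\Omega_ny_i$ with eigenvalues above $M$ then has limit superior $O(1/M)$. So a subsequence converges in $L^2$ to a nonconstant field $\Omega$. Fatou's lemma gives $\Omega\in H^1$ and $Q(\Omega)\le0$, contradicting Lemma 10. Fix such a $t$ and put $\pi_i=e^{-tc_i}$.

*Choosing the sources.* On a compact connected manifold, the heat kernel is strictly positive and its eigenfunction expansion converges uniformly (Chavel, 1984). Choose $M\ge\max_ic_i$ so large that
$$p(Y,Y')=\sum_{\nu_\alpha\le M}e^{-t\nu_\alpha}\phi_\alpha(Y)\phi_\alpha(Y')>0\quad\text{everywhere}.$$
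Let $\mathcal V$ be the span of these finitely many $\phi_\alpha$ and their products with the entries of $Y$.

We use the theorem of Seymour and Zaslavsky (1984). On a path-connected space with a probability measure of full support, any finitely many continuous integrable functions are integrated exactly by the uniform average over some finite set. Choose $Y_1,\dots,Y_K$ whose uniform average $\hat{\mathbb E}$ is exact on all products of two elements of $\mathcal V$, and set $P_{kl}=p(Y_k,Y_l)/K$.

The constant function and the entries of $y_i$ are eigenfunctions with eigenvalues at most $M$. Exactness therefore shows that $P$ is stochastic and gives (a). It also gives (b), since $\int y_i=0$ when $c_i>0$.

*Positivity.* Put $\Theta_k=Y_k^\top\Omega_kY_k$. Then
$$\frac{\hat Q(\Omega)}K=\sum_i\lambda_i\Big[\pi_i\,\hat{\mathbb E}|\Theta f_i|^2-\sum_{\nu_\alpha\le M}e^{-t\nu_\alpha}\big|\hat{\mathbb E}[\phi_\alpha Y\Theta f_i]\big|^2\Big].$$
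Project entrywise onto $\mathcal V$ in the empirical inner product, and write $\Theta_k=\Theta'(Y_k)+\Theta_k''$. Both parts are skew. The first term splits orthogonally, and $\Theta''$ drops out of the second. All averages involving only $\Theta'$ equal the corresponding integrals. Restoring the terms with $\nu_\alpha>M$ can only decrease the result, so
$$\hat Q(\Omega)/K\ \ge\ Q_t(Y\Theta'Y^\top)+\sum_i\lambda_i\pi_i\,\hat{\mathbb E}|\Theta''f_i|^2 .$$
The right side is positive unless $\Theta''=0$ and $Y\Theta'Y^\top$ is constant. In that case all $\Omega_k$ are equal. ∎

**Proof of Theorem 4.** Take $Y_k$, $P$ and $\pi_i$ from Lemma 11. For small $\varepsilon$, put
$$s_i=\sqrt{\lambda_i-\varepsilon(1-\pi_i)},\qquad w_k'=Y_k\operatorname{diag}(s_1,\dots,s_m),\qquad w_k=[\,w_k'\ \ 0\,].$$
Property (a) gives (3), so this is a critical point. Claim 2 is immediate, and claim 3 follows from (b).

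For claim 1, note that $S$ acts on the $i$-th input coordinate as $\varepsilon(\pi_iI-P)$ if $i\le m$, and as $\varepsilon(I-P)-\lambda_iI$ if $i>m$. Any perturbation can be written uniquely as
$$\dot w_k=[\,(\Omega_k+\Sigma_k)w_k'\ \ \ U_k\,],$$
with $\Omega_k$ skew and $\Sigma_k$ symmetric. The subspace $\sum_k\Omega_k=0$ is complementary to the infinitesimal common rotations. On it, (c) gives $\hat Q(\Omega)\ge2c\|\Omega\|^2$ for some $c>0$.

Since $s_i^2\to\lambda_i$ and $I-P\succeq0$, formula (5) gives, on this subspace and for small $\varepsilon$,
$$H(\dot w)\ge\varepsilon\big(c\|\Omega\|^2-C\|\Omega\|\|\Sigma\|-C\|\Sigma\|^2\big)+2s_{\min}^4\|\Sigma\|^2+(s_{\min}^2-\lambda_{m+1})\|U\|^2 .$$
Here $C$ does not depend on $\varepsilon$, and $s_{\min}^2=\min_is_i^2\to\lambda_m>\lambda_{m+1}$. The right side is therefore positive definite for small $\varepsilon$. As $F$ is invariant under common rotations, the point is a local minimum. ∎

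### B.4 Deferred details in §5.2 and §5.3

**Orthogonality constraints.** Put $w_k=Y_k\operatorname{diag}(\lambda_1,\dots,\lambda_m)^{1/2}$. The derivation of (9) used only rotations, so it applies here. Take $v=e_1$ and $x=\lambda_1$. Then $\rho=0$, and
$$(m-2)x-\langle w_k,w_l\rangle=\lambda_1(\Delta_1-2)+\tfrac12\|w_k-w_l\|_F^2 .$$
If $\Delta_1\ge2$, inequality (9) forces the first columns to agree across every edge. Restricting to rotations that fix this common column and iterating proves the first claim.

For the converse, take $a_{kl}=P_{kl}$. By Lemma 11(a), the point $(Y_k)$ is critical, and the coefficient of $t^2$ in the energy along $e^{t\Omega_k}Y_k$ is $\hat Q(\Omega)$. Parts (b) and (c) finish the proof.

**Unweighted graphs.** By claim 1 of Theorem 4 and the implicit function theorem, the minimum persists under small changes of the weights. We may thus assume $a_{kl}=n_{kl}\varepsilon'$ with positive integers $n_{kl}$, while moving $\bar w$ as little as we like.

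Replace source $k$ by a clique of $M\ge\max n_{kl}$ copies. Join cliques $k$ and $l$ by an $n_{kl}$-regular bipartite graph, and give every edge the weight $\varepsilon'$. The copied state is critical. Its Hessian preserves the perturbations that are constant on each clique, and on them $H$ is $M$ times the original form. On their orthogonal complement, $H(\dot w)\ge(M\varepsilon'-C)\|\dot w\|^2$, with $C$ independent of $M$. For large $M$, the copied state is therefore a local minimum with the same average. ∎
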